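# Held-Out Total Correntropy Adaptive Filtering of Long Diffuse Systems against a Constant Rate of Input and Output Impulses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum total correntropy (MTC) and related errors-in-variables (EIV) adaptive filters suppress impulses by down-weighting large residuals. When each input sample is an impulse with a fixed probability and the filter length $L$ is large, almost every residual is contaminated. We show that nearly impulse-free accuracy is still attainable. The input is assumed to be white Gaussian, and the system to be long and diffuse, as it is with probability tending to one for i.i.d. Gaussian taps. The two noises are independent i.i.d. sequences with unknown laws, which may differ, be asymmetric and have no moments. Let $\sigma$ be a bounded level that each noise exceeds with probability at most a small constant independent of $L$. We propose a held-out total correntropy (HTC) algorithm that reads $n$ samples once and solves only convex programs. For an absolute constant $C$ and any $\ell\ge\log L$ with $\ell^C\le\min(L,n/L)$, its mean square deviation (MSD) is at most $\ell^C\sigma^2L/n+e^{-\ell}$. It needs no noise variance ratio, tuned kernel width or initial guess. The order $\sigma^2L/n$ cannot be improved even without impulses. We also prove that such accuracy is impossible for every estimator under the usual assumption of independent regressors. The results are theoretical, and the constants are not optimized.

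**Keywords:** adaptive filtering, errors-in-variables, total correntropy, impulsive noise, independence assumption

## 1. Introduction

In the errors-in-variables (EIV) model, an unknown system has to be identified from noisy records of both its input and its output [1]. Gradient-descent total least squares (GD-TLS) compensates for the input noise when the ratio $\beta$ of the noise variances is known [2], but it is sensitive to impulses. Wang, He, Wang and Chen [3] therefore proposed the maximum total correntropy (MTC) algorithm. They analyzed it near the solution, in Gaussian noise and under the independence assumption, and studied heavy-tailed noises by simulation. Bias-compensated and M-estimate relatives have followed [4, 5], and [6] lists more recent ones.

Rigorous guarantees under impulses cover narrower situations. Chen et al. [7] bounded the error of correntropy estimation with input and output outliers in a scalar model, and left the multi-tap case open. Zamar [8] studied the bias of orthogonal regression M-estimates when a fraction of the observation vectors is contaminated. Xu, Bai and Cho [9] corrected a constant fraction of output outliers in finite impulse response (FIR) identification, with the input known exactly. Robust Hankel matrix methods can tolerate a constant fraction of outliers, but they need a spectrally sparse signal [10].

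None of these results applies to a long filter with impulses at its input. If the impulse probability is $c$, a regressor of length $L$ is clean with probability $(1-c)^L$. There is then essentially no clean equation for a robust criterion to select.

In this paper we use the tapped delay line, in which one input impulse leaves a trace in $L$ consecutive residuals. The input and output together form a real convolutional code whose generator is the unknown system. Our algorithm decodes this code while learning it. To our knowledge, it is the first tractable method proved to come within logarithmic factors of the impulse-free MSD at input and output impulse rates that do not decrease with $L$. The contributions are the following.

i) We derive an update that is exactly unbiased for white Gaussian input and arbitrary independent i.i.d. noises. A few samples are hidden from the decoder and serve as instruments.

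ii) For long diffuse systems, white Gaussian input and a sufficiently small constant impulse rate, we prove an MSD bound of order $\sigma^2L/n$, up to logarithmic factors and a user-chosen accuracy floor (Theorem 1). It needs a nearly linear number of samples and no initial guess, and it does not depend on the impulse amplitudes.

iii) For systems with i.i.d. Gaussian taps, we prove that this order is optimal. We also prove that with independent regressors every estimator has squared error at least of order $cL/n$ for $L\le n\le e^{cL/10}$, even without background noise (Theorem 2).

Section 2 recalls the MTC algorithm, and Section 3 presents the new one. Section 4 contains its analysis and Section 5 the lower bounds. Section 6 concludes. Auxiliary proofs are given in the appendices.

## 2. Brief Review of Maximum Total Correntropy Adaptive Filtering

We consider the FIR system

$$y(i)=\sum_{k=0}^{L-1}h_kx(i-k),\qquad \tilde x(i)=x(i)+u(i),\qquad \tilde y(i)=y(i)+v(i),\tag{1}$$

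of which $\tilde x(i)$ and $\tilde y(i)$ are observed for $1\le i\le n$. For a weight vector $w$, the residual is $e(i)=\tilde y(i)-\sum_kw_k\tilde x(i-k)$. The MTC algorithm [3] is stochastic gradient ascent on

$$J_{mtc}(w)=E\exp\left(-\frac{e^2(i)}{2\sigma_{mtc}^2(\beta+\|w\|^2)}\right),\tag{2}$$

where $\|\cdot\|$ is the Euclidean norm and $\sigma_{mtc}$ is the kernel width.

In the mixture model of [3], a noise sample is a weak Gaussian background with probability $1-c$ and a Gaussian impulse of variance $\sigma_B^2$ with probability $c$. Even at $w=h$, a residual contains about $cL$ input impulses, which contribute $c\sigma_B^2\|h\|^2$ to its variance. For $cL\gg1$, the impulses therefore have to be located among the samples.

## 3. Held-Out Total Correntropy Algorithm

The user supplies an accuracy parameter $\ell\ge\log L$ and a loose bound $K\ge2$ on the quantities in A1–A3 below. The constants $c_0=c_0(K)$ and $C_1$ are fixed in Section 4.

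**Blocks.** Put $J=\lceil8\ell\rceil$ and $N=(2J+1)L$. Cut the stream into stretches of length $N$ separated by gaps of length $L$, and subtract the stretches in pairs. This gives i.i.d. blocks $z=(z_1,z_2)\in\mathbb R^{2N}$ of noisy input and output. They obey Eq. (1) with symmetric noises. In Sections 3 and 4 and Appendix B, the symbols $x,y,u,v$ refer to these differenced signals.

Time within a block is taken modulo $N$ and divided into segments $I_b=[bL,(b+1)L)$, $|b|\le J$. A *site* is a pair $j=(\alpha,i)$ of a channel $\alpha\in\{1,2\}$ and a time $i$. Times and sites in $I_b$ have weight $\omega=2^{-|b|}$. These weights suppress the edge effects.

Let $H_f$ denote cyclic convolution with $f$, and write $\|f\|_\circ=\|H_f\|$. This is the largest modulus of the discrete Fourier transform of $f$, so $\|f\|\le\|f\|_\circ\le\|f\|_1$. Put $B_w\zeta=(\zeta,H_w\zeta)$.

**Criterion.** We use the convex loss

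$$\rho(t)=\lambda\sqrt{\lambda^2+t^2}=\lambda^2+\frac{\lambda}{2\sqrt\pi}\int_0^\infty\big(1-e^{-\theta t^2}\big)e^{-\theta\lambda^2}\theta^{-3/2}\,d\theta .\tag{3}$$

Minimizing it amounts to maximizing a mixture correntropy [11] of width $\lambda$. For each block, draw a *held-out set* $R$ by including every site in $I_0$ independently with probability $c_0$. The HTC cost is

$$\Phi(z)=\min_{\zeta\in\mathbb R^N}\sum_{j\notin R}\rho\big(\omega_j(z-B_w\zeta)_j\big).\tag{4}$$

Let $\hat\zeta$ be a minimizer and put $\hat m=z-B_w\hat\zeta$. The entries of $\hat m$ outside $R$ are unique.

**Update.** Define the robust error $p$, the instrument $\xi$ and the update direction $G\in\mathbb R^L$ by

$$p_i=\omega_i\rho'(\omega_i\hat m_{2,i})\,1\{(2,i)\notin R\},\qquad \xi=B_w^\top(1_R\tanh z),\qquad G_k=\frac1L\sum_ip_i\,\xi_{i-k}.\tag{5}$$

Here $\tanh$ acts entrywise, and $1_R$ sets the entries outside $R$ to zero.

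---

**Algorithm 1** HTC Algorithm

*Initialization*

1. Set $M=\ell^{C_1}$, $\mu=M^{-3}$, $T=\lceil8M^4\ell\rceil$ and $P=\lfloor n/(2(N+L)(T+1))\rfloor$.
2. Average the vector $\Gamma_k=L^{-1}\sum_{i\in I_0}\tanh z_{2,i}\tanh z_{1,i-k}$, $0\le k<L$, over $P$ blocks. Let $w(0)$ be this average scaled to unit norm, or any unit vector if it vanishes.
3. Set $\mathcal W=\{\kappa w(0)+d:\ 1/K\le\kappa\le K,\ d\in\mathbb R^L,\ \|d\|_\circ\le1/M\}$.

*Computation*, for $t=0,\dots,T-1$

1. Set $\gamma_t=4K(1-M^{-4}/4)^t$ and $\lambda_t=\gamma_t\sqrt P/(4M^2)$.
2. With $w=w(t)$ and $\lambda=\lambda_t$, average $G$ over the next $P$ blocks to obtain $\bar G$.
3. Shorten the step $\mu\bar G$ to length $\gamma_t$ if it is longer, and add it to $w(t)$.
4. Let $w(t+1)$ be the Euclidean projection of the result on the convex set $\mathcal W$.

---

Problem (4) and the projection are second-order cone programs with $O(L\ell)$ variables and constraints. We treat them as solved exactly.

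**Remark 1.** Robust penalties on structured perturbations go back to the total least norm method [12], and $\ell_1$ decoding of real codes to [13]. Hiding a sample so that its noise cannot enter a fit is the idea behind jackknife instruments [14] and blind-spot denoising [15]. Here it makes $p$ independent of the noise in $\xi$, which removes the need for $\beta$. The main task is to show that the hidden samples still carry information about every direction of the weight error.

## 4. Global Stability Analysis

Let $\bar h=h/\|h\|$. Let $r$ be its off-peak autocorrelation, so that $r_0=0$ and $r_k=\sum_i\bar h_i\bar h_{i+k}$ for $k\ne0$. Put $s=\lfloor L/\log^{10}L\rfloor$. The following assumptions concern the signals before differencing.

**A1** The input samples are i.i.d. $N(0,\sigma_x^2)$. The unknown numbers $\sigma_x$ and $\|h\|$ lie in $[1/K,K]$.

**A2** Each noise is an i.i.d. sequence, and $x,u,v$ are independent. For some unknown $\sigma\in[0,K]$, both $\Pr(|u(i)|>\sigma)$ and $\Pr(|v(i)|>\sigma)$ are at most $c_0$.

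**A3** The system is *diffuse*, meaning that:

- (a) $\|\bar h\|_4\le KL^{-1/4}$, $\|r\|_4\le KL^{-1/4}$ and $\|r\|\ge1/K$;
- (b) the frequency response of $\bar h$ has modulus at most $\log L$;
- (c) for $f\in\{\bar h,r\}$, we have $|\langle a',f*a\rangle|\le\|a\|\|a'\|/\log L$ for all $s$-sparse sequences $a,a'$ supported in a common interval of length $3L$.

**Theorem 1.** *There are absolute constants $C_1$ and $C$, and for every $K\ge2$ there are $c_0>0$ and $L_0$, with the following property. Suppose that A1–A3 hold, $L\ge L_0$, $\ell\ge\log L$ and $\ell^C\le\min(L,n/L)$. Then Algorithm 1 satisfies*

$$E\|w(T)-h\|^2\le\ell^C\,\frac{\sigma^2L}{n}+e^{-\ell}.\tag{6}$$

The next statement, proved in Appendix C, shows that A3 is typical for systems with many comparable taps.

**Proposition 1.** *Let the taps be independent centered Gaussian variables whose variances sum to one and are at most $K_0/L$. For some $K$ depending only on $K_0$, the probability that A3 holds and $1/2\le\|h\|\le2$ tends to one as $L\to\infty$.*

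**Remark 2.** In A2, $\sigma$ is only a quantile. In the mixture model with $c\le c_0/2$, Chebyshev's inequality shows that this quantile is at most $\sqrt{2/c_0}$ times the larger background standard deviation, whatever the impulses are. Assumption A3 is a real restriction. It excludes, for example, sparse and strongly low-pass responses.

In the proofs, $O(\cdot)$ hides constants depending on $K$, and $o(1)$ refers to $L\to\infty$. We write $X\lesssim Y$ if $X\le\ell^{C'}Y$ for an absolute $C'$ that does not depend on $C_1$. Since $\ell\ge\log L_0$, this notation absorbs constants depending on $K$. We take $C_1\ge10$.

In Sections 4.1–4.3 we consider one block, a fixed width $\lambda$ and a fixed weight vector $w$. Writing $\delta=h-w$, we assume that

$$w=\kappa\bar h+d,\qquad 1/K\le\kappa\le K,\qquad\|d\|_\circ\le2/M,\qquad\lambda\ge\max(\sigma,\|\delta\|,2^{-J}).\tag{7}$$

### 4.1. Null space property

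Let $D=[-H_w\ \ I]$, so that $\ker D$ is the range of $B_w$. Let $\Omega$ be the diagonal matrix of weights, and put $|g|_q=\|\Omega g\|_q$. Cyclically adjacent segments have weight ratio at most 2. Hence, if a matrix couples only equal or adjacent segments, its operator norm for $|\cdot|_2$ is at most five times its ordinary norm.

Let $U$ consist of $R$ and all sites where the differenced noise exceeds $2\sigma$ in modulus. Sites belong to $U$ independently, with probabilities at most $3c_0$.

**Lemma 1.** *For $K'\ge1$ and $\eta>0$ there is $c_1>0$ such that the following holds for large $L$. Let $A$ have at most $6L$ rows and columns, each column having $\ell_4$ norm at most $K'L^{-1/4}$. Let $U$ contain each row independently with probability at most $c_1$. Then, with probability at least $1-\exp(-L^{1/7})$,*

$$\|(Ag)_U\|_1\le\eta\big(\|g\|_1+\|Ag\|_1\big)\quad\text{for all }g.$$

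Related results on $\ell_1$ recovery for random supports of linear size appear in [16, 17]. Appendix A proves the form needed here by the multiscale version of Maurey's method used in [18].

**Lemma 2.** *If $c_0=c_0(K)\le1/48$ is small enough, then with probability $1-o(1)$ every $g\in\ker D$ satisfies*

$$|g|_2\le\ell^8L^{-1/2}|g|_1,\qquad|g_U|_1\le|g|_1/20.\tag{8}$$

*Proof.* Write $H=H_{\bar h}$, so that $H^\top H=I+H_r$, and put

$$A=\begin{pmatrix}H_r&-\kappa^{-1}H^\top\\-\kappa H&0\end{pmatrix}.$$

For $g=(g_1,H_wg_1)$ we have

$$g+Ag=q,\qquad q=(-\kappa^{-1}H^\top H_dg_1,\ H_dg_1).$$

By A3(b) and Eq. (7), $|q|_2=O(\ell/M)|g|_2$ and $\|A\|=O(\ell^2)$.

Split $g=g'+g''$, where $g'$ keeps the sites of the $s$ largest entries of $\Omega g$ in modulus. Then $|g''|_2\le|g|_1/\sqrt s$. Applying A3(c) to each segment and its two neighbours gives $|\langle\Omega g',\Omega Ag'\rangle|=o(1)|g'|_2^2$. The identity

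$$|g'|_2^2=\langle\Omega g',\Omega(q-Ag'-Ag'')\rangle$$

therefore yields $|g'|_2\le2|q|_2+O(\ell^2)|g''|_2$. Absorbing the term in $q$, we obtain $|g|_2=O(\ell^7)L^{-1/2}|g|_1$. This proves the first inequality.

For each segment, apply Lemma 1 to the $2L$ rows of $A$ in that segment and the $6L$ columns in it and its neighbours. Take $K'=2K^2$, $\eta=1/200$ and $c_0=\min(c_1/3,1/48)$. All $2J+1$ conclusions hold with probability $1-o(1)$. Multiplying them by the weights and summing gives

$$|(Ag)_U|_1\le\eta(5|g|_1+|Ag|_1).$$

Since $Ag=q-g$, it follows that $|g_U|_1\le0.03|g|_1+2|q|_1$. Finally, $|q|_1\le\sqrt{2N}|q|_2=O(\ell^{9.5}/M)|g|_1=o(1)|g|_1$. ∎

### 4.2. Curvature of the cost

The function $\Phi$ ignores the entries in $R$, and it is unchanged when an element of $\ker D$ is added to $z$. Since $\rho''>0$, the implicit function theorem, applied on the subspace $\{(B_w\zeta)_{R^c}\}$, shows that $\Phi$ is smooth. Its gradient in $z_2$ is $p$. Its Hessian in $z_2$ is the quadratic form

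$$Q(f)=\min\Big\{\sum_{j\notin R}\rho''(\omega_j\hat m_j)\,\omega_j^2\Delta_j^2:\ D\Delta=f\Big\}.\tag{9}$$

Here $\rho''(t)=(1+t^2/\lambda^2)^{-3/2}$, so $0\le Q(f)\le\|f\|^2$. We write $Q(f,f')$ for the associated symmetric bilinear form.

The data decompose as

$$z=B_wx+m,\qquad m=(u,\ v+H_\delta x+\chi),\qquad\chi=y-H_hx.\tag{10}$$

The wrap-around error $\chi$ is supported in $I_{-J}$. It depends only on the inputs in $I_J$ and those just before the block.

Let $\tau_i$ be the cyclic delay by $i$, let $\mathbf e_j$ denote a coordinate vector, and put $R_\alpha=\{i:(\alpha,i)\in R\}$. The next lemma is the central step. It says that a pattern placed at the held-out sites is visible to the decoder, on average, unless it is close to the trace of the held-out sample itself.

**Lemma 3.** *With probability $1-o(1)$, for $\alpha=1,2$ and all $f\in\mathbb R^N$,*

$$\frac1L\sum_{i\in R_\alpha}Q(\tau_if)\gtrsim\min_{t\in\mathbb R}\big|f-tD\mathbf e_{(\alpha,0)}\big|_2^2.\tag{11}$$

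*Proof.* We work on the event of Lemma 2.

*Step 1: few clean sites are mistaken for impulses.* The weights of all sites sum to at most $6L$. Eqs. (7) and (10) thus give $E|m_{U^c}|_1=O(L\lambda)$. By Markov's inequality, $|m_{U^c}|_1\le\ell L\lambda$ with probability $1-o(1)$.

Write $\hat m=m-\hat g$ with $\hat g=B_w(\hat\zeta-x)\in\ker D$. Compare $\hat\zeta$ with $x$ in Eq. (4), using $\lambda|t|\le\rho(t)\le\lambda|t|+\lambda^2$. This gives $|(m-\hat g)_{R^c}|_1\le|m_{R^c}|_1+2N\lambda$. By the triangle inequality,

$$|\hat g_{U^c}|_1\le|\hat g_U|_1+2|m_{U^c}|_1+2N\lambda .$$

Eq. (8) now yields $|\hat g|_1=O(\ell L\lambda)$, and hence $|\hat m_{U^c}|_1\le\ell^2L\lambda$.

Put $F=\{j\notin U:\omega_j|\hat m_j|>\ell^{20}\lambda\}$ and $V=U\cup F$. Then $\#F\le L\ell^{-18}$, and $\rho''(\omega_j\hat m_j)\ge\ell^{-62}$ outside $V$. For every $g\in\ker D$, Eq. (8) gives $|g_F|_1\le\sqrt{\#F}\,|g|_2\le|g|_1/\ell$. Thus $|g_V|_1\le|g|_1/16$.

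*Step 2: two shifted copies of $V$ can be erased together.* For $0\le i<L$, put $V_i=\{(\alpha',k):(\alpha',k+i)\in V\}$. The delay $\tau_i$ preserves $\ker D$ and changes each weight by a factor of at most 2. Hence $|g_{V_i}|_1\le|g|_1/4$ on $\ker D$.

At least half of $|g|_1$ therefore lies outside $V_i\cup V_{i'}$. Eq. (8) and the Cauchy–Schwarz inequality give

$$|g|_2\le\ell^9\,|g_{(V_i\cup V_{i'})^c}|_2\qquad(g\in\ker D,\ \ 0\le i,i'<L).\tag{12}$$

*Step 3: the shifted copies rarely cover a given site.* Fix $\alpha$ and put $o=(\alpha,0)$. For a site $(\alpha',k)\ne o$, count the $i\in R_\alpha$ with $(\alpha',k+i)\in U$. The sites $(\alpha,i)$ and $(\alpha',k+i)$ are distinct, so the count has mean at most $3c_0^2L\le c_0L/16$.

The count depends on at most $2L$ independent sites, each of which affects at most two terms. By the bounded differences inequality and a union bound, with probability $1-o(1)$ no count exceeds its mean by $L^{2/3}$. Also $\#R_\alpha\ge c_0L/2$ with probability $1-o(1)$. Since $\#F=o(L)$, every site other than $o$ then lies in $V_i$ for at most a quarter of the $i\in R_\alpha$.

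*Step 4: comparison of the minimizers.* For $i\in R_\alpha$, take a minimizer in Eq. (9) for $\tau_if$ and shift it back by $i$. The resulting vector $\Delta^i$ satisfies

$$D\Delta^i=f,\qquad|\Delta^i_{V_i^c}|_2^2\le4\ell^{62}Q(\tau_if).$$

Let $\vartheta^2$ be $8\ell^{62}$ times the average of $Q(\tau_if)$ over $R_\alpha$. Call $i$ *good* if $|\Delta^i_{V_i^c}|_2\le\vartheta$. At least half of the indices in $R_\alpha$ are good.

Fix a good $i'$ and put $\Delta=\Delta^{i'}$. For every good $i$, Eq. (12) gives $|\Delta-\Delta^i|_2\le2\ell^9\vartheta$, and hence $|\Delta_{V_i^c}|_2\le3\ell^9\vartheta$. By Step 3, each site other than $o$ lies outside $V_i$ for at least half of the good $i$. Averaging the squared inequality over the good $i$ yields

$$|\Delta-\Delta_o\mathbf e_o|_2^2\le18\ell^{18}\vartheta^2.$$

The weighted operator norm of $D$ is $O(\ell)$, so $|f-\Delta_oD\mathbf e_o|_2\lesssim\vartheta$. Together with $\#R_\alpha\ge c_0L/2$, this proves Eq. (11). ∎

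### 4.3. Mean behaviour

**Lemma 4.** *If the absolute constant $C_1$ is large enough, Eq. (7) implies*

$$\|EG\|\le M\|\delta\|,\qquad\langle\delta,EG\rangle\ge\|\delta\|^2/M.\tag{13}$$

*Proof.* Condition on $R$ and fix $j\in R$. Put $a_j=B_h^\top\mathbf e_j$. Then $z_j=X_j+n_j$, where $X_j=\langle a_j,x\rangle$ is the clean sample and $n_j$ is its noise.

The error $p$ does not depend on $n_j$. In expectations involving $p$, we may therefore replace $\tanh z_j$ by $\psi_j(X_j)$, where

$$\psi_j(t)=E\tanh(t+n_j)=E\,\frac{\sinh2t}{\cosh2t+\cosh2n_j}.\tag{14}$$

The second equality uses the symmetry of $n_j$. Thus $\psi_j$ is odd. Since $\Pr(|n_j|\le2K)\ge1/2$, we also have $\psi_j(t)\ge c_K\min(t,1)$ for $t\ge0$, with $c_K>0$.

Let $\varphi_j$ be the Gaussian density of $X_j$. Its variance is bounded above and below in terms of $K$. Define

$$\pi_j(t)=\frac{1}{\|a_j\|^2\varphi_j(t)}\int_{|t|}^\infty\psi_j(t')\varphi_j(t')\,dt'.$$

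The Mills ratio is bounded, so $0<\pi_j=O(1)$. Integrating only over $[|t|,|t|+1/\ell]$ shows that $\pi_j(t)\gtrsim1$ for $|t|\le\ell$.

Write $x=X_ja_j/\|a_j\|^2+x^\perp$, where $x^\perp$ is independent of $X_j$. The vector $a_j$ is supported in $I_{-1}\cup I_0$, so $\chi$ does not involve $X_j$. By Eq. (10), $p$ depends on $X_j$ only through $H_\delta x$. Consequently

$$\frac{\partial}{\partial X_j}\langle p,f\rangle=\frac{Q(H_\delta a_j,f)}{\|a_j\|^2}.$$

For $\theta\in\mathbb R^L$, Eq. (5) gives $\langle\theta,G\rangle=L^{-1}\langle p,H_\theta\xi\rangle$. Integration by parts in each $X_j$ yields the exact identity

$$\langle\theta,EG\rangle=\frac1L\,E\sum_{j\in R}\pi_j(X_j)\,Q\big(H_\delta B_h^\top\mathbf e_j,\ H_\theta B_w^\top\mathbf e_j\big).\tag{15}$$

Cyclic convolutions commute, and $\|h\|_\circ$ and $\|w\|_\circ$ are $O(\ell)$. Hence $\|EG\|\lesssim\|\delta\|$.

Now take $\theta=\delta$. For $j=(1,i)$, the value of the form in Eq. (15) is $Q(\tau_i\delta)$. For $j=(2,i)$, the decomposition $w=(\kappa/\|h\|)h+d$ shows that it is at least

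$$K^{-2}Q(\tau_iH_h^\top\delta)-O(\ell/M)\|\delta\|^2.$$

The quadratic terms are always nonnegative. With probability $1-o(1)$, Eq. (11) holds and $|X_j|\le\ell$ for all $j\in R$. Moreover $D\mathbf e_{(1,0)}=-w$ and $D\mathbf e_{(2,0)}=\mathbf e_0$. These two vectors, $\delta$ and $H_h^\top\delta$ are all supported where the weights are at least $1/2$. For an absolute $C'$ we conclude that

$$\langle\delta,EG\rangle\ge\ell^{-C'}(\epsilon_1^2+\epsilon_2^2)-O(\ell/M)\|\delta\|^2,\tag{16}$$

where $\epsilon_1=\min_t\|\delta-tw\|$ and $\epsilon_2=\min_t\|H_{\bar h}^\top\delta-t\mathbf e_0\|$.

Write $\delta=tw+\delta'$ with $\|\delta'\|=\epsilon_1$. Then

$$H_{\bar h}^\top\delta=t\kappa(\mathbf e_0+r)+H_{\bar h}^\top(td+\delta').$$

Since $\|r\|\ge1/K$, this gives $\epsilon_2\ge|t|/(2K^2)-\ell\epsilon_1$. Therefore $\|\delta\|\le2K|t|+\epsilon_1\lesssim\epsilon_1+\epsilon_2$. Substituting in Eq. (16) and taking $C_1$ large proves Eq. (13). ∎

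**Remark 3.** At $w=h$ the right side of Eq. (15) vanishes. This exact unbiasedness needs neither A3 nor any condition on $\lambda$ or the impulse rate. The held-out inputs detect every error except one in the gain, and the held-out outputs detect the gain through $r$.

### 4.4. Mean square performance

The following concentration bounds are proved in Appendix B.

**Lemma 5.** *Under the hypotheses of Theorem 1, each of these statements holds with probability at least $1-e^{-10\ell}$.*

*(a) $\|w(0)-\bar h\|_\circ\lesssim L^{-1/4}+P^{-1/2}$.*

*(b) For fixed $w$ and $\lambda$ satisfying Eq. (7), $\|\bar G-EG\|\lesssim\lambda P^{-1/2}$.*

*Proof of Theorem 1.* Fix $C_1$ so that Lemma 4 holds and the bound in Lemma 5(b) is at most $M\lambda/\sqrt P$. For large $C$ we have $P\ge n/(L\ell^{4C_1+3})$. Take $C\ge16C_1+4$ so large that, in addition, $P\ge16M^4$, $T+1\le L$, and the bound in Lemma 5(a) is at most $1/(KM)$.

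On the event of Lemma 5(a), $h\in\mathcal W$, and every $w\in\mathcal W$ has the form required in Eq. (7). For $t\le T$ we also have $\lambda_t\ge\gamma_t\ge e^{-5\ell}\ge2^{-J}$.

Let $t^*$ be the first $t<T$ with $\lambda_t<\sigma$, or $t^*=T$ if there is none. We claim that, outside an event of probability $(T+1)e^{-10\ell}\le e^{-9\ell}$,

$$\|h-w(t)\|\le\gamma_t\qquad(0\le t\le t^*).\tag{17}$$

This is true for $t=0$. Suppose it holds at some $t<t^*$, and condition on the past. Then Eq. (7) holds and the new blocks are independent of $w(t)$. With $\delta=h-w(t)$, Lemma 4 gives

$$\|\delta-\mu EG\|^2\le(1-2\mu/M+\mu^2M^2)\|\delta\|^2=(1-M^{-4})\|\delta\|^2.$$

Except with probability $e^{-10\ell}$, Lemma 5(b) gives $\|\bar G-EG\|\le\gamma_t/(4M)$. In that case $\|\mu\bar G\|\le\gamma_t$, so the step is not shortened. Projection on $\mathcal W$ does not increase the distance to $h$. Hence

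$$\|h-w(t+1)\|\le(1-M^{-4}/2)\gamma_t+M^{-4}\gamma_t/4=\gamma_{t+1},$$

which proves Eq. (17).

If $t^*=T$, the final error is at most $\gamma_T\le4Ke^{-2\ell}$. Otherwise $\gamma_{t^*}<4M^2\sigma/\sqrt P$. Each later update moves the weights by at most $\gamma_t$, so

$$\|h-w(T)\|\le(1+4M^4)\gamma_{t^*}\le20M^6\sigma/\sqrt P.$$

The square of this bound is at most $\ell^C\sigma^2L/n$. On the exceptional event the error is at most $4K$, because $w(T)\in\mathcal W$. Since $16K^2(e^{-4\ell}+e^{-9\ell})\le e^{-\ell}$, Eq. (6) follows. ∎

**Remark 4.** The kernel width decreases on a schedule that does not involve the noise. Once it falls below $\sigma$, the remaining steps are too short to undo the accuracy already reached. This is why it needs no tuning.

## 5. Performance Comparison

We compare HTC with the best possible estimators in two other settings. The first has no impulses. The second has impulses and satisfies the independence assumption used in [3].

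**Theorem 2.** *Let $h\sim N(0,I/L)$, $\sigma_x=1$ and $n\ge L$. Fix $c\in(0,1)$ and let $L$ be large. For every estimator $\hat h$, each of the following bounds holds with probability at least $4/5$.*

*(a) In model (1) with white Gaussian input, $u=0$ and white Gaussian output noise of variance $\sigma_o^2\in(0,1]$,*

$$\|\hat h-h\|^2>\frac{\sigma_o^2L}{50n}.$$

*(b) Let the regressors instead be independent $N(0,I)$ vectors, and let $v=0$. Let each regressor entry independently receive $N(0,1)$ noise with probability $c$, and no noise otherwise. If $n\le e^{cL/10}$, then*

$$\|\hat h-h\|^2>\frac{cL}{800n}.$$

*Proof.* Write $h=h^0+\tau g$, where $g\sim N(0,I)$ and $h^0\sim N(0,(1/L-\tau^2)I)$ are independent and $\tau^2\le1/(2L)$. We reveal side information $Z$ that is independent of $g$ and contains $h^0$ and the observed inputs.

Any ball of squared radius $L/10$ has standard Gaussian measure at most $(0.1e^{0.9})^{L/2}\le e^{-0.7L}$. Fano's inequality in its small-ball form (cf. [19]) therefore gives

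$$\Pr\big(\|\hat h-h\|^2\le\tau^2L/10\big)\le\frac{I(g;\tilde y\mid Z)+\log2}{0.7L}.\tag{18}$$

It suffices to choose $\tau$ so that the mutual information is at most $L/10$. In both cases the outputs are independent given $(g,Z)$, so we may bound the information one output at a time.

(a) Reveal the whole input. Each output contributes at most $\tau^2L/(2\sigma_o^2)$. Take $\tau^2=\sigma_o^2/(5n)$.

(b) Reveal also the set $S$ of impulse positions in each regressor. Condition on all these sets having at least $cL/2$ elements. This event fails with probability at most $ne^{-cL/8}=o(1)$.

Given $Z$, a clean regressor is Gaussian. Its entries have variance $1/2$ on $S$ and zero elsewhere, and its mean $\bar x$ satisfies $E(\|\bar x\|^2\mid S)=L-\#S/2$. The output is thus Gaussian with variance $\|h_S\|^2/2$ given $(g,Z)$. Given $Z$ alone, its variance is

$$\|h_S^0\|^2/2+\tau^2(\|\bar x\|^2+\#S/2).$$

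In distribution $h$ is a dilation of $h^0$, so $E\log\|h_S\|^2\ge E\log\|h_S^0\|^2$. By the Gaussian maximum entropy bound and $\log(1+t)\le t$, the output contributes at most

$$\tau^2L\,E\|h_S^0\|^{-2}\le\frac{2\tau^2L^2}{cL/2-2}\le\frac{8\tau^2L}{c}.$$

Take $\tau^2=c/(80n)$. ∎

By Proposition 1, these systems satisfy A3 with probability $1-o(1)$ for an absolute $K$. Part (a) therefore shows that the first term of Eq. (6) is optimal up to the factor $\ell^C$. For $\sigma>0$, the second term is negligible whenever $\ell\ge\log(n/\sigma^2)$.

For the noise in part (b) with $c\le c_0$, A2 holds with $\sigma=0$. Take $n=L^2$ and $\ell=L^{1/C}$. On the delay line, HTC reaches an MSD of at most $\exp(-L^{1/C})$ for every system satisfying A1 and A3. With independent regressors, every estimator has squared error above $c/(800L)$ with probability at least $4/5$.

A single regressor and its output have the same joint law in these two models. In particular, the criterion (2) and its mean gradient are identical in both. The gain comes entirely from the overlap of successive regressors, which the independence assumption discards.

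## 6. Conclusion

For long diffuse FIR systems driven by white Gaussian input, a small constant rate of i.i.d. impulses on both signals costs only logarithmic factors in MSD, within the range of Theorem 1. The HTC algorithm achieves this in one pass, without knowing the noise laws or their ratio. No estimator can do so under the independence assumption with $L\le n\le e^{cL/10}$ samples.

The proof gives a small $c_0$ and large $C$ and $L_0$, and we have run no simulations. We therefore make no claim about performance at practical filter lengths. The largest admissible impulse rate, colored input, and systems that are not diffuse remain open.

## Appendix A. Proof of Lemma 1

Normalize $\|g\|_1=1$ and put $f=Ag$, so that $\|f\|_\infty\le K'L^{-1/4}$. Let $\tau_0$ be a large constant. Consider the levels $t=\tau/L$, where $\tau=\tau_0,2\tau_0,4\tau_0,\dots$ and $\tau\le K'L^{3/4}$. At each level put $k=\lceil L\tau^{-5/4}\rceil$. For large $L$ we have $k\le2L\tau^{-5/4}$.

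The vector $f$ is a convex combination of signed columns of $A$. The average $Z$ of $k$ independent draws from this combination satisfies $E\|Z-f\|_4^4\le48K'^4/(Lk^2)$. Hence, for some such average, the set $\mathcal E=\{j:|Z_j-f_j|>t/3\}$ satisfies

$$t\,\#\mathcal E\le3888K'^4\tau^{-1/2}.$$

The collection of possible averages does not depend on $g$. If $\tau_0$ is large, its size is at most

$$\binom{12L+k-1}{k}\le(36\tau^{5/4})^k\le\exp(L\tau^{-9/8}).$$

For a fixed set $Y$ we have $Ee^{\#(U\cap Y)}\le e^{2c_1\#Y}$. Apply this to $Y_Z=\{j:|Z_j|>2t/3\}$ and take a union bound. Except with probability $\exp(-L\tau^{-9/8})\le\exp(-K'^{-9/8}L^{5/32})$, every possible $Z$ satisfies

$$\#(U\cap Y_Z)\le2c_1\#Y_Z+2L\tau^{-9/8}.$$

Likewise $\#U\le12c_1L+\sqrt L$, except with probability $e^{-\sqrt L}$. There are $O(\log L)$ levels, so the total failure probability is at most $\exp(-L^{1/7})$.

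We have $\{|f_j|>t\}\subset Y_Z\cup\mathcal E$ and $Y_Z\subset\{|f_j|>t/3\}\cup\mathcal E$. Therefore

$$t\,\#\{j\in U:|f_j|>t\}\le2c_1t\,\#\{j:|f_j|>t/3\}+O(K'^4\tau^{-1/8}),$$

with an absolute implied constant. Sum over the levels, using $|f_j|\le\tau_0/L+\sum_tt\,1\{|f_j|>t\}$ and $\sum_tt\,1\{|f_j|>t/3\}\le6|f_j|$. This gives

$$\|f_U\|_1\le\tau_0(12c_1+L^{-1/2})+12c_1\|f\|_1+O(K'^4\tau_0^{-1/8}).$$

Choose $\tau_0$ large, then $c_1$ small, and finally $L$ large. ∎

## Appendix B. Proof of Lemma 5

Fix a set $I\subset I_{-1}\cup I_0$ and a frequency $\nu$, and put

$$Z_{\alpha,I}(\nu)=\sum_{i\in I}e^{-\mathrm i\nu i}\tanh z_{\alpha,i}.$$

Given $x$, the terms are independent and bounded. The conditional mean is an odd function of $x$ with Lipschitz constant $O(\ell\sqrt L)$. Hoeffding's inequality and Gaussian concentration therefore give

$$\|Z_{\alpha,I}(\nu)\|_{L^q}=O(\ell\sqrt{qL})\qquad(q\ge2).\tag{B.1}$$

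Take $q=10\ell$. We use three standard facts:

- A maximum over $N$ frequencies multiplies an $L^q$ bound by at most $N^{1/q}\le e$.
- A centered average of $P$ i.i.d. Euclidean vectors has $L^q$ norm at most $O(\sqrt{q/P})$ times that of one vector (Marcinkiewicz–Zygmund inequality).
- A variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$.

(b) We have $\|p\|\le2\lambda\sqrt L$ and $\|G\|\le\|p\|\|\xi\|_\circ/L$. Apply Eq. (B.1) conditionally on $R$, and use $\|w\|_\circ=O(\ell)$. The $L^q$ norm of $\|G\|$ is then $\lesssim\lambda$, and the claim follows.

(a) Let $\mathcal D(\nu)=\sum_{k=0}^{L-1}e^{-\mathrm i\nu k}$. Then

$$\sum_k\Gamma_ke^{-\mathrm i\nu k}=\frac1{2\pi L}\int_0^{2\pi}\mathcal D(\nu-\nu')\,Z_{2,I_0}(\nu')\,\overline{Z_{1,I_{-1}\cup I_0}(\nu')}\,d\nu'.$$

Since $\int|\mathcal D|=O(\log L)$, the inequalities of Minkowski and Hölder, with Eq. (B.1), show that this has $L^q$ norm $\lesssim1$. The average $\bar\Gamma$ therefore satisfies $\|\bar\Gamma-E\Gamma\|_\circ\lesssim P^{-1/2}$ with the required probability.

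The Gaussian variables $x(i-k)$ and $y(i)$ have correlation $\bar h_k$. Expand the two odd functions of Eq. (14) in normalized Hermite polynomials, with coefficients $a_l$ and $b_l$. Then

$$E\Gamma_k=\sum_{l\text{ odd}}a_lb_l\bar h_k^{\,l},\qquad\sum_l|a_lb_l|\le1.$$

The lower bound following Eq. (14) shows that $a_1b_1$ is at least a positive constant depending on $K$. Moreover,

$$\|E\Gamma-a_1b_1\bar h\|_\circ\le\sum_k|\bar h_k|^3\le KL^{-1/4}.$$

Thus $\bar\Gamma=a_1b_1\bar h+\varepsilon$ with $\|\varepsilon\|_\circ\lesssim L^{-1/4}+P^{-1/2}$. For large $C$ this error is $o(1)$. Since $\|\varepsilon\|\le\|\varepsilon\|_\circ$ and $\|\bar h\|_\circ\le\ell$, normalization gives $\|w(0)-\bar h\|_\circ=O(\ell)\|\varepsilon\|_\circ$. ∎

## Appendix C. Proof of Proposition 1

Constants here depend on $K_0$, and a hat denotes the Fourier transform. Let $r'=\|h\|^2r$. The Salem–Zygmund bound gives $E\|\hat h\|_\infty^2=O(\log L)$. Also $\|h\|^2=1+O(L^{-1/2})$ in probability. Together these prove A3(b).

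Direct calculation gives

$$E\|h\|_4^4=O(1/L),\qquad E(r'_k)^2\le K_0/L,\qquad E\|r'\|^2=1-O(1/L).$$

Hypercontractivity for Gaussian quadratic forms then gives $E\|r'\|_4^4=O(1/L)$. The differential of $h\mapsto r'$ has norm at most $2\|\hat h\|_\infty$. By the Gaussian Poincaré inequality, $\|h\|_4$, $\|r'\|_4$ and $\|r'\|$ all have variance $O(\log L/L)$. Chebyshev's inequality proves A3(a).

For A3(c) we follow the chaining arguments of [20, 21]. By shift invariance, it suffices to consider the $s$-sparse vectors of norm at most one supported in $[0,3L)$. Let $\mathcal N(t)$ be their covering number for the norm $\|\hat a\|_\infty$. Maurey's method gives $\log\mathcal N(t)=O(st^{-2}\log^2L)$. A volume argument gives $\log\mathcal N(t)=O(s\log(L/t))$ for $t\le1$. The diameter is at most $2\sqrt s$, so

$$\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt=O(\sqrt s\log^2L).$$

By Parseval's identity, the increment of the Gaussian process $\langle a',h*a\rangle$ between $(a,a')$ and $(b,b')$ has standard deviation at most

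$$\sqrt{K_0/L}\,\big(\|\hat a-\hat b\|_\infty+\|\hat a'-\hat b'\|_\infty\big).$$

Dudley's inequality gives $E\sup|\langle a',h*a\rangle|=O(\sqrt{s/L}\log^2L)=O(\log^{-3}L)$.

Let $h'$ be an independent copy of $h$. Jensen's inequality and the rotation $(h,h')\mapsto(h+h',h-h')/\sqrt2$ give

$$E\sup\big|\langle h*a',h*a\rangle-\langle a',a\rangle\big|\le2E\sup\big|\langle h'*a',h*a\rangle\big|.$$

Given $h'$, the process on the right obeys the same increment bound multiplied by $\|\hat h'\|_\infty$. The right side is therefore $O(\log^{-5/2}L)$. Finally,

$$\langle a',r'*a\rangle=\langle h*a',h*a\rangle-\|h\|^2\langle a',a\rangle,$$

and Markov's inequality proves A3(c). ∎
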